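# SHARP SPLIT SIZES FOR HIGH-DIMENSIONAL CONFIDENCE INTERVALS WITH PARTITIONED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** De-biased confidence intervals become cheaper when the initial estimator uses all $n$ observations and the relaxed projections are computed separately in $K$ subsamples. Zheng, Zhang, Li and Wu (2021) showed that nothing is lost if $K=o\{n/(s\log p)^2\}$, where $s$ is the sparsity of the $p$ regression coefficients. We determine the sharp split size. For Gaussian designs and the scaled Lasso initial estimator, it is $K=o[n/\{(s\wedge d)\log p\}^2]$, where $d$ is the sparsity of one row of the precision matrix and $d\log p=o(n/K)$. Under the earlier assumption $d\le\sqrt s$, this is larger by a factor of at least $s$. With a degrees-of-freedom adjustment, the intervals remain valid for dense coefficient vectors, and the errors need only two moments. Conversely, when $s\wedge d\le p^{1/2-\zeta}$ for some $\zeta>0$, no average or median of subsample statistics allows a larger split size, however these statistics are constructed.

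*Key words and phrases:* Confidence intervals, de-biased estimator, dense coefficients, divide and conquer, lower bound, split size, Stein's formula.

## 1. Introduction

Data sets in which both the sample size and the number of covariates are large make uncertainty much more expensive to quantify than a model is to fit. One penalized regression estimates all the coefficients. The de-biased confidence intervals of Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014a) require a further problem of similar size for each coefficient.

Divide and conquer methods replace these problems with smaller ones. Chen and Xie (2014) aggregated penalized estimators, and Lee et al. (2017) averaged de-biased estimators. Battey et al. (2018) obtained valid tests with $K=o\{\sqrt n/(s\log p)\}$ subsamples. Zheng et al. (2021) kept the initial estimator on the full sample and split only the projection step. Their Theorem 1 squares the permitted split size to $K=o\{n/(s\log p)^2\}$.

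This bound requires each subsample to contain many more than $(s\log p)^2$ observations, although the subsample regressions do not involve the response. It is therefore natural to ask whether $s$ is the quantity that limits the split size, and whether better subsample statistics would move the limit.

We make three contributions. First, we show that the procedure of Zheng et al. (2021) retains its coverage and length when $K=o[n/\{(s\wedge d)\log p\}^2]$. If $s=O(n^{3/4})$, the procedure needs no modification. Second, after a scalar adjustment, we remove the sparsity assumption on the coefficients. For a banded precision matrix, subsamples of any order larger than $\log^2p$ then suffice for all coefficient vectors with a bounded signal-to-noise ratio. Third, we prove a matching lower bound for averages and medians of arbitrary subsample statistics. It identifies the largest split size, including the logarithmic factors, and the best error rate beyond that size.

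Section 2 describes the procedure and related work. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material, which follows Section 4.

## 2. Inference with Partitioned Data

Consider the model
$$y=X\beta+\varepsilon,\tag{2.1}$$
where $X=(x_1,\ldots,x_p)$ has $n$ independent $N(0,\Sigma)$ rows. The vector $\varepsilon$ is independent of $X$. The variables $\varepsilon_i/\sigma$ are independent draws from a fixed distribution with mean zero and variance one. Write $\Omega=\Sigma^{-1}$, and let $\mathrm e_j$ be the $j$th coordinate vector. The target is $\beta_j$. The parameters may change with $n$, and $p\to\infty$.

The rows are divided, independently of the data, into $K$ subsamples $(X^{(l)},y^{(l)})$ of size $m=n/K$. For fixed $\eta>0$ and $\delta\ge1$, put
$$\lambda_N=(1+\eta)\sqrt{2\delta\log(p)/N}.$$
Let $s,d\ge1$ be bounds on the capped $L_1$ sparsities,
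$$\sum_{k=1}^p\min\Big\{\frac{|\beta_k|}{\sigma\lambda_n},1\Big\}\le s,\qquad \sum_{k=1}^p\min\Big\{\frac{|\Omega_{jk}|}{\lambda_m},1\Big\}\le d .$$
Bounds on the numbers of nonzero entries are admissible choices, and $s=p$ is allowed. The procedure uses neither $s$ nor $d$.

**1. Initial estimator and relaxed projections.** As in Zheng et al. (2021), the initial estimator is the full-sample scaled Lasso of Sun and Zhang (2012). Minimizing over the scale parameter first gives the form
$$\widehat\beta^{(\rm init)}\in\arg\min_b\Big\{\frac{\|y-Xb\|_2}{\sqrt n}+\lambda_n\|b\|_1\Big\},\qquad r=y-X\widehat\beta^{(\rm init)},\qquad\widehat\sigma=\frac{\|r\|_2}{\sqrt n}.\tag{2.2}$$
The relaxed projection in subsample $l$ is $z^{(l)}=x_j^{(l)}-X_{-j}^{(l)}\widehat\gamma^{(l)}$, where
$$\widehat\gamma^{(l)}\in\arg\min_b\Big\{\frac{\|x_j^{(l)}-X_{-j}^{(l)}b\|_2}{\sqrt m}+\lambda_m\sum_{k\ne j}\frac{\|x_k^{(l)}\|_2}{\sqrt m}|b_k|\Big\}.\tag{2.3}$$

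**2. Bagging estimators and confidence intervals.** The mean bagging estimator of Zheng et al. (2021) is
$$\widehat\beta_j^{(\rm mean)}=\widehat\beta_j^{(\rm init)}+\frac1K\sum_{l=1}^K\frac{(z^{(l)})^Tr^{(l)}}{(z^{(l)})^Tx_j^{(l)}}.\tag{2.4}$$
To accommodate very large $s$, we apply the degrees-of-freedom adjustment of Javanmard and Montanari (2014b) and Bellec and Zhang (2022). With $\widehat s=\|\widehat\beta^{(\rm init)}\|_0$, define
$$\widehat\beta_j^{(\rm adj)}=\widehat\beta_j^{(\rm init)}+\frac n{n-\widehat s}\big(\widehat\beta_j^{(\rm mean)}-\widehat\beta_j^{(\rm init)}\big).\tag{2.5}$$

The subsample noise factors are $\tau_j^{(l)}=\|z^{(l)}\|_2/|(z^{(l)})^Tx_j^{(l)}|$. Let $\bar\tau_j$ denote either $K^{-1/2}\max_l\tau_j^{(l)}$ or $K^{-1}\{\sum_l(\tau_j^{(l)})^2\}^{1/2}$. These are the basic and refined factors of Zheng et al. (2021), and our results hold for both. The confidence interval is
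$$\widehat\beta_j^{(\rm adj)}\pm\widehat\sigma\bar\tau_j\Phi^{-1}(1-\alpha/2).\tag{2.6}$$

**3. Comparison with existing works.** The table expresses the available guarantees in terms of the subsample size.

| Work | Requirement on $m=n/K$ |
|---|---|
| Battey et al. (2018) | $m\gg\sqrt n\,s\log p$ |
| Zheng et al. (2021), with $d\le\sqrt s$ | $m\gg s^2\log^2p$ |
| Yu, Chao and Cheng (2022), for a multi-round simultaneous bootstrap | $m$ exceeds $(s\vee d)^3$ by a power of $p$ |
| Theorem 1 below | $m\gg(s\wedge d)^2\log^2p+d\log p$ |

Jordan, Lee and Yang (2019) and Tu et al. (2023) give other multi-round methods for sparse coefficients. Several of these works cover designs or losses more general than ours.

Without splitting, the role of $s\wedge d$ was discovered by Javanmard and Montanari (2018) and sharpened by Bellec and Zhang (2022). Also without splitting, Zhu and Bradic (2018), Bradic, Fan and Zhu (2022), and Shah and Bühlmann (2023) handle dense coefficients by other procedures.

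The usual way to exploit a small $d$ is to pair the $L_1$ error of an estimate of $\Omega\mathrm e_j$ with the bound $\|X^Tr\|_\infty/n\le\widehat\sigma\lambda_n$. This works whenever all observations share one estimate, including one computed on a single subsample. It does not give our result for (2.4). There each subsample has its own estimate, which multiplies a local gradient of order $\sigma\lambda_m=\sqrt K\sigma\lambda_n$. We must show that these larger terms cancel, although every residual depends on all the subsamples. For this we apply the second-order Stein formula to the whole design matrix, a technique we take from Bellec (2020) and Bellec and Zhang (2021, 2023), and combine it with a bound on the divergence of each local projection.

For $K=1$, our lower bound has the rate found by Cai and Guo (2017) and Javanmard and Montanari (2018), and we use a similar planted construction. For large $K$, the planted correlations are easy to find from the pooled data, so a total variation argument is unavailable. We compare characteristic functions instead. The underlying principle, that one statistic cannot be informative about many independent coordinates, is familiar from communication lower bounds (Shamir (2014); Braverman et al. (2016)). Our subsample statistics, however, may have unlimited precision.

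## 3. Theoretical Properties

We impose one condition on the design and one on the coefficients.

**Condition 1.** *The eigenvalues of $\Sigma$ lie in a fixed interval $[M_*,M^*]\subset(0,\infty)$, and $\max_k\Sigma_{kk}\le1$. Moreover, $d\log p=o(m)$ and $K=O(p^{\delta-1})$.*

The diagonal bound fixes the scale for the penalty in (2.2). The requirement $K=O(p^{\delta-1})$ is also implicit in Zheng et al. (2021), whose error probability contains the term $o(Kp^{1-\delta})$.

**Condition 2.** *We can write $\beta=\beta^\circ+\beta^\bullet$, where $\|\beta^\circ\|_0=o(n/\log p)$ and $\|\beta^\bullet\|_2\le M\sigma$ for a constant $M$.*

This condition holds whenever $\|\beta\|_2/\sigma$ is bounded. It also holds whenever $s=o(n/\log p)$. In that case, let $\beta^\circ$ collect the entries larger than $\sigma\lambda_n$ in absolute value, so that $\|\beta^\bullet\|_2^2\le s\sigma^2\lambda_n^2=o(\sigma^2)$.

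The initial estimator need not be consistent under Condition 2. The following proposition replaces the usual $L_1$ error bound.

**Proposition 1.** *Under Conditions 1 and 2, there is a constant $C$ such that, with probability tending to one,*
$$\widehat s\le C\min(s,n/\log p),\qquad\|\Sigma(\widehat\beta^{(\rm init)}-\beta)\|_\infty\le C\sigma\lambda_n .$$
*Furthermore, $\{1-o_P(1)\}\sigma^2\le\widehat\sigma^2\le\{1+o_P(1)\}\{\sigma^2+(\beta^\bullet)^T\Sigma\beta^\bullet\}$.*

**Theorem 1.** *Under Conditions 1 and 2, the following statements hold.*

**(A)** *(Coverage). There are random variables $Z_n$ converging in distribution to $N(0,1)$ such that*
$$\frac{\widehat\beta_j^{(\rm adj)}-\beta_j}{\widehat\sigma\bar\tau_j}=Z_n+O_P\Big\{\frac{(s\wedge d)\log p}{\sqrt m}\Big\}.\tag{3.1}$$
*Hence the coverage probability of (2.6) tends to $1-\alpha$ if*
$$K=o\Big\{\frac n{(s\wedge d)^2\log^2p}\Big\}.\tag{3.2}$$

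**(B)** *(Asymptotic efficiency). In probability, $n\bar\tau_j^2/\Omega_{jj}\to1$, and the ratio of the length of (2.6) to that of the full-sample interval tends to one. If $s=o(n/\log p)$, then also $\widehat\sigma/\sigma\to1$ in probability.*

**(C)** *(Unadjusted inference). Suppose that (3.2) holds, and that either $s=O(n/m^{1/4})$ or $\|\Omega\mathrm e_j\|_1=o(\sqrt{\log p})$. Then $\sqrt n(\widehat\beta_j^{(\rm mean)}-\widehat\beta_j^{(\rm adj)})/\sigma=o_P(1)$. Thus (2.6) may be centered at $\widehat\beta_j^{(\rm mean)}$.*

Part (C) covers the entire sparsity range of Zheng et al. (2021), and allows $s$ to exceed both $m$ and $\sqrt n$. For $d\le s$, the gain in split size is $(s/d)^2$. The autoregressive design in their simulations has $d=3$, and (3.2) becomes $K=o(n/\log^2p)$ for every $s$. With dense coefficients, $\widehat\sigma$ also absorbs the signal that the initial estimator fails to fit, which gives the interval its correct width.

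We next ask whether different subsample statistics can do better. Call $T$ a *partitioned estimator* if it is the sum or the median of $K$ statistics
$$f_l\big(X^{(l)},X^{(1)},y,\widehat\beta^{(\rm init)},\widehat\sigma\big),\qquad1\le l\le K,\tag{3.3}$$
where the $f_l$ are arbitrary measurable real functions and the initial estimator is (2.2). The median is the $\lceil K/2\rceil$th order statistic.

This class contains (2.4) and (2.5), with any choice of local projections. It contains every one-shot average of local estimators, whatever bias correction they use. It also contains estimators that apply a precision matrix estimated on the first subsample to the pooled gradient $X^Tr/n$.

For an integer $k\ge2$, let $\Theta_k$ be the set of parameters satisfying the following requirements:

- $\beta$ and every row of $\Omega$ have at most $k$ nonzero entries;
- $\|\beta\|_2\le1$ and $1/2\le\sigma\le1$;
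- $\Sigma$ has diagonal entries at most one and eigenvalues in $[1/2,2]$.

**Theorem 2.** *Let the errors be Gaussian. Suppose that $K=O(p^{\delta-1})$, $k\log p=o(m)$, and $2\le k\le p^{1/2-\zeta}$ for a constant $\zeta>0$. The following statements hold for every sequence of partitioned estimators $T$.*

**(A)** *(Error rate). For each $\alpha\in(0,1/2)$, there is a constant $c>0$, not depending on $T$, such that for all large $n$,*
$$\sup_{\Theta_k}P\Big(|T-\beta_j|>c\,\frac{\sqrt K\,k\log p}{n}\Big)>\alpha .$$

**(B)** *(Largest split size). If $\sqrt n(T-\beta_j)/(\sigma\Omega_{jj}^{1/2})$ converges in distribution to $N(0,1)$ along every sequence of parameters in $\Theta_k$, then $K=o\{n/(k\log p)^2\}$.*

For integers $s,d\geq 2$, every parameter in $\Theta_{s\wedge d}$ satisfies the sparsity bounds $s$ and $d$. Under the conditions of the two theorems, (3.2) is therefore necessary and sufficient for efficient partitioned inference. Beyond this split size, the remainder in (3.1) has the smallest possible order. Theorem 2 allows $n$ to be much larger than $p$.

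## 4. Discussion

Once the local projections are consistent, the largest split size is governed by the sparser of the coefficient vector and the relevant precision row. The mean bagging estimator attains it, after a scalar adjustment when $s$ is very large. Neither local bias corrections nor the median aggregation suggested by Zheng et al. (2021) can increase it.

The results have three limitations. First, Theorem 1 is asymptotic and concerns the scaled Lasso. The earlier theorem also gives a tail bound and admits any initial estimator with suitable error bounds. Second, our proof uses the Gaussian design in an essential way. Third, Theorem 2 does not cover iterative methods that return pooled gradients to the subsamples, or initial estimators that themselves compute full-sample projections. Sharp split sizes for non-Gaussian designs and for generalized linear models are not addressed here.

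## Supplementary Material

### S1. Notation and standard tools

The symbols $c,C$ denote positive constants that depend only on the constants in the assumptions. Inequalities are asserted for large $n$. An unmarked norm is the Euclidean or operator norm. Lipschitz constants of functions of matrices refer to the Frobenius norm, and $Df[U]$ is the derivative of $f$ in direction $U$. By scale equivariance, we take $\sigma=1$ in Sections S2–S4.

We use Gaussian concentration, the Gaussian Poincaré inequality, and the following facts.

**(F1)** (Chevet's inequality; Vershynin (2018), Section 8.7.) If $G\in\mathbb R^{N\times p}$ and $g\in\mathbb R^p$ are standard Gaussian and $V\subset\mathbb R^p$ is bounded, then
$$E\sup_{v\in V}\|Gv\|\le\sqrt N\sup_{v\in V}\|v\|+E\sup_{v\in V}g^Tv .$$

**(F2)** (Kirszbraun's theorem.) A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Projecting onto a ball preserves any bound on its norm. Also, a locally Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set.

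**(F3)** (Second-order Stein formula; Bellec and Zhang (2021).) If $g$ is standard Gaussian in $\mathbb R^N$ and $f:\mathbb R^N\to\mathbb R^N$ is locally Lipschitz, then
$$E\{g^Tf(g)-\operatorname{div}f(g)\}^2\le E\|f(g)\|^2+E\|Df(g)\|_F^2 ,$$
whenever the right side is finite.

### S2. Lemmas on the scaled Lasso

Both (2.2) and (2.3) have the form
$$\widehat b\in\arg\min_b\{N^{-1/2}\|Y-Ab\|+\lambda\|Wb\|_1\},\qquad Y=Ab^0+e,\qquad\lambda=\lambda_N .$$
Here $N\in\{m,n\}$, so $\log p=o(N)$. The rows of $A$ are Gaussian with covariance a principal submatrix of $\Sigma$, and $e$ is independent of $A$. The matrix $W$ is either $I$ or $\operatorname{diag}(\|a_k\|/\sqrt N)$, where $a_k$ are the columns of $A$.

Put $t=\widehat b-b^0$, $r=e-At$, and $S=\operatorname{supp}(\widehat b)$. The optimality conditions are
$$A^T\rho=\sqrt N\lambda W\psi,\qquad r=\|r\|\rho,\qquad\|\rho\|\le1,\qquad\psi\in\partial\|\widehat b\|_1 .\tag{S.1}$$
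In Lemmas 1–3 we condition on $e$ and assume $M_*N/2\le\|e\|^2\le2N$. Lemmas 1 and 3 are of a standard type, and are proved for completeness.

**Lemma 1.** *Fix $C_0\ge1$. There are $c,C$, depending also on $C_0$, such that the following holds with probability at least $1-Ce^{-cN}$. For all $|T|\le2C_0N/\log p$, the singular values of $A_T$ lie in $[c\sqrt N,C\sqrt N]$, and $\operatorname{dist}(Y,\operatorname{span}A_T)\ge c\sqrt N$. On this event,*
$$\|u\|\le C\|Au\|/\sqrt N+C\lambda\|u\|_1\quad\text{for all }u.\tag{S.2}$$

*Proof.* It suffices to treat the sets of maximal size. There are at most $e^{2C_0N}$ of them, and their size is at most $N/4$. After multiplication by a well-conditioned matrix, $A_T$ is a standard Gaussian matrix $G$.

Since $P\{\|G\|>(2+x)\sqrt N\}\le e^{-x^2N/2}$, a union bound gives $\|G\|\le C_1\sqrt N$ for all $T$. If in addition the least singular value is at most $x\sqrt N$, then some point $v$ of a fixed $(x/C_1)$-net of the sphere satisfies $\|Gv\|\le2x\sqrt N$. Using $P(\chi^2_i\le x^2i)\le(2x)^i$, this has probability at most
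$$(3C_1/x)^{N/2}(4x)^N=(48C_1x)^{N/2}.$$
For a small constant $x$, the union bound applies again.

The distance in the statement is at least $\|e\|\operatorname{dist}(e/\|e\|,V_T)$, where $V_T=\operatorname{span}(A_T,Ab^0)$. By rotational invariance of $A$, we may replace $e/\|e\|$ with $g/\|g\|$, for an independent standard Gaussian $g$. Given $A$, $\operatorname{dist}^2(g,V_T)$ is chi-squared with at least $N/2$ degrees of freedom. The same chi-squared bound, a union bound, and $P(\|g\|>2\sqrt N)\le e^{-N/2}$ prove the claim.

For (S.2), split $u$ into blocks $u_1,u_2,\ldots$ of size $\lfloor N/\log p\rfloor$, in decreasing order of magnitude. Then $\sum_{i\ge2}\|u_i\|\le C\lambda\|u\|_1$ and $c\|u_1\|\le\|Au\|/\sqrt N+C\sum_{i\ge2}\|u_i\|$. ∎

Call a set of pairs $(A,e)$ *regular* if, with common constants, the conclusions of Lemma 1 hold and every minimizer satisfies
$$|S|\le C_0N/\log p,\qquad\|t\|\le C,\qquad\|r\|\le C\sqrt N .$$
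On a regular set we also have $\|r\|\ge c\sqrt N$.

**Lemma 2.** *For problem (2.2) under Condition 2, there is a regular event $\mathcal G_0$ of probability at least $1-Ce^{-cn}$ on which $\|r\|\le\{1+o(1)\}\|\varepsilon+X\beta^\bullet\|$.*

*Proof.* Let $k$ be the least integer exceeding $4M^*n/(\eta^2\log p)$. We first show that $|S|<k$, and may assume $k\le p$.

Let $V$ be the set of vectors with $k$ entries in $\{-1,1\}$ and all other entries zero. By (F1) and concentration, with probability at least $1-e^{-n/2}$,
$$\max_{v\in V}\|Xv\|\le2\sqrt{M^*kn}+k\sqrt{2\log(2p)} .$$
If $|S|\ge k$, let $v$ agree with $\psi$ on $k$ elements of $S$. Then (S.1) gives $k\sqrt n\lambda_n=\rho^TXv\le\|Xv\|$. Since $\sqrt n\lambda_n-\sqrt{2\log(2p)}\ge\eta\sqrt{\log p}$, this contradicts the choice of $k$.

Now intersect with the event of Lemma 1 for a large $C_0$, and with the event that $e^\circ=\varepsilon+X\beta^\bullet$ satisfies $\|e^\circ\|\le C\sqrt n$. The lower singular value bound gives
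$$\sqrt n\|\widehat b-\beta^\circ\|\le C(\|r\|+\|e^\circ\|).$$
Let $s_0=\|\beta^\circ\|_0$. Comparing the objective at $\widehat b$ and $\beta^\circ$ yields
$$\|r\|\le\|e^\circ\|+\sqrt n\lambda_n\sqrt{s_0}\|\widehat b-\beta^\circ\|\le\|e^\circ\|+C\lambda_n\sqrt{s_0}(\|r\|+\|e^\circ\|).$$
Because $\lambda_n\sqrt{s_0}\to0$, the bound on $\|r\|$ follows. Finally, $\|t\|\le\|\widehat b-\beta^\circ\|+M\le C$. ∎

**Lemma 3.** *Suppose that $\sum_k\min(|b_k^0|/\lambda,1)\le q$, where $1\le q\le c_1N/\log p$ for a sufficiently small constant $c_1$. On a regular event of probability $1-o(p^{1-\delta})$,*
$$\|t\|_1\le Cq\lambda,\qquad\|t\|+\|At\|/\sqrt N\le C\sqrt q\lambda,\qquad|S|\le Cq .$$

*Proof.* The variable $a_k^Te/(\sqrt NW_{kk}\|e\|)$ is either centered normal with variance at most $1/N$, or a coordinate of a uniform unit vector. In both cases its absolute value exceeds $x$ with probability at most $2e^{-Nx^2/2}$. Thus, with probability $1-o(p^{1-\delta})$,
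$$|a_k^Te|/\|e\|\le\sqrt N\lambda W_{kk}/(1+\eta/2)\quad\text{for all }k.\tag{S.3}$$
Work on this event and that of Lemma 1 with $C_0=1$. In particular, $c\le W_{kk}\le C$.

Let $J=\{k:|b_k^0|>\lambda\}$. Optimality and the inequality $\|e-At\|\ge\|e\|-e^TAt/\|e\|$ give
$$-\frac{\|Wt\|_1}{1+\eta/2}\le\|Wb^0\|_1-\|W\widehat b\|_1\le2\|Wt_J\|_1+2\|Wb^0_{J^c}\|_1-\|Wt\|_1 .$$
Hence $\|t\|_1\le C(\sqrt q\|t\|+q\lambda)$.

Optimality also gives $\|r\|\le\|e\|+C\sqrt N\lambda\|t\|_1$. Apply (S.1) and (S.3) to $\|At\|^2=t^TA^T(e-r)$, and then use (S.2). This yields
$$\|t\|^2+\|At\|^2/N\le C(\lambda\|t\|_1+\lambda^2\|t\|_1^2).$$
Since $q\lambda^2$ is small, these inequalities imply the stated error bounds.

It follows that $r\ne0$ and $\|\rho-e/\|e\|\|\le C\sqrt q\lambda$. Choose $T\subset S$ with $|T|=\min(|S|,\lfloor N/\log p\rfloor)$. By (S.1) and (S.3),
$$c|T|N\lambda^2\le\|A_T^T(\rho-e/\|e\|)\|^2\le CNq\lambda^2 .$$
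Thus $|T|\le Cq<\lfloor N/\log p\rfloor$, and so $T=S$. Regularity follows. ∎

**Lemma 4.** *On a regular set, the minimizer is unique. As functions of $(A,e)$, the vector $t$ is $C/\sqrt N$-Lipschitz and $r$ is $C$-Lipschitz.*

*Suppose further that $(A,e)$ is an affine function of a matrix variable, extend $t$ and $r$ by (F2), and denote directional derivatives by dots. Almost everywhere on the regular set, $\dot t_{S^c}=0$, $\dot r=\dot e-\dot At-A_S\dot t_S$, and*
$$\dot t_S=H\{\dot A_S^Tr+B^T(\dot e-\dot At)-\sqrt N\lambda\|r\|\dot W_{SS}\psi_S\},\tag{S.4}$$
*where $B=(I-\rho\rho^T)A_S$, $H=(B^TB)^{-1}$, and $\|H\|\le C/N$. Terms involving $H$ are zero if $S$ is empty.*

*Proof.* Take two pairs at distance $\ell$, with any choice of minimizers, and mark the second by primes. Put $u=t-t'$ and $x=\|\rho-\rho'\|$. Then
$$r-r'=-Au+e^*,\qquad e^*=e-e'-(A-A')t',\qquad\|e^*\|\le C\ell .\tag{S.5}$$
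Monotonicity of the subdifferential gives $u^TW(\psi-\psi')\ge0$. Also, $\sqrt N\|(W-W')\psi'\|\le\ell$. Therefore (S.1) implies $(\rho-\rho')^TAu\ge-C\ell\|u\|$, and
$$\tfrac12(\|r\|+\|r'\|)x^2=(\rho-\rho')^T(r-r')\le C\ell(\|u\|+x).\tag{S.6}$$

Let $Q$ project onto the orthogonal complement of $\operatorname{span}A_{S\cup S'}$. Then $QAu=0$ and $\|Q\rho\|=\|QY\|/\|r\|\ge c$. Apply $Q$ to the identity
$$r-r'=(\|r\|-\|r'\|)\rho+\|r'\|(\rho-\rho')$$
and use (S.5). This bounds $|\|r\|-\|r'\||$, and hence $\|r-r'\|$, by $C(\ell+\sqrt Nx)$. The lower singular value bound and (S.5) now give $\|u\|\le C(\ell/\sqrt N+x)$. Substituting in (S.6) yields $x\le C\ell/\sqrt N$. This proves the Lipschitz bounds, and $\ell=0$ gives uniqueness.

Partition the regular set according to the sign vector of $\widehat b$. On each piece,
$$(b^0+t)_{S^c}=0,\qquad r=e-At,\qquad A_S^Tr=\sqrt N\lambda\|r\|W_{SS}\psi_S ,$$
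with $\psi_S$ constant. By (F2), these identities can be differentiated almost everywhere on the piece. The last gives $\dot A_S^Tr+B^T\dot r=\sqrt N\lambda\|r\|\dot W_{SS}\psi_S$. Since $B^TA_S=B^TB$, we obtain (S.4), provided that $B^TB$ is invertible.

For this, let $P_S$ project onto $\operatorname{span}A_S$. Then $\|Bv\|^2\ge(1-\|P_S\rho\|^2)\|A_Sv\|^2\ge cN\|v\|^2$. ∎

### S3. Proof of Proposition 1

Condition on $\varepsilon$ with $n/2\le\|\varepsilon\|^2\le2n$. This event has probability tending to one, and the conditional bounds below are uniform over it.

Put $h=\widehat\beta^{(\rm init)}-\beta$. Extend $h$ and $r$ from $\mathcal G_0$ to all matrices $X$. Then $h$ is bounded by $C$ and is $C/\sqrt n$-Lipschitz, while $r$ is bounded by $C\sqrt n$ and is $C$-Lipschitz. Almost everywhere on $\mathcal G_0$, (S.4) reads
$$Dh[ab^T]_S=H\{(a^Tr)b_S-(b^Th)B^Ta\},\qquad a\in\mathbb R^n,\ b\in\mathbb R^p .\tag{S.7}$$

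For a Lipschitz map $v:\mathbb R^{n\times p}\to\mathbb R^n$ and $b\in\mathbb R^p$, let $\operatorname{div}_bv$ be the trace of the linear map $a\mapsto Dv[ab^T]$.

**Lemma 5.** *Let $\kappa=\operatorname{tr}(H\Sigma_{SS})$, so that $0\le\kappa\le C/\log p$ on $\mathcal G_0$. For every Lipschitz map $v$, almost surely on $\mathcal G_0$,*
$$(1+\kappa)v^Tr=v^T\varepsilon-\operatorname{div}_{\Sigma h}v+R(v),\tag{S.8}$$
*where $E\{R(v)^21_{\mathcal G_0}\}\le C\{(E\|v\|^4)^{1/2}+E\|Dv\|_F^2\}$.*

*Proof.* Write $X=G\Sigma^{1/2}$ and $F=v(\Sigma^{1/2}h)^T$, so that $\langle G,F\rangle=v^TXh$. Differentiation in $G_{ik}$ corresponds to the direction $\mathrm e_ib_k^T$ in $X$, where $b_k=\Sigma^{1/2}\mathrm e_k$. The product rule and (S.7) give, on $\mathcal G_0$,
$$\operatorname{div}F=\operatorname{div}_{\Sigma h}v+\sum_kb_k^TDh[vb_k^T]=\operatorname{div}_{\Sigma h}v+\kappa v^Tr-(\Sigma h)_S^THB^Tv .$$
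Since $v^Tr=v^T\varepsilon-v^TXh$, identity (S.8) holds with
$$R(v)=\operatorname{div}F-\langle G,F\rangle+(\Sigma h)_S^THB^Tv .$$
The last term is at most $C\|v\|/\sqrt n$ in absolute value. By (F3), the rest has second moment at most
$$CE\{\|v\|^2+\|Dv\|_F^2+\|v\|^2\|Dh\|_F^2\}.$$
On $\mathcal G_0$, $Dh$ has rank at most $|S|$, so $\|Dh\|_F^2\le C$. Elsewhere, $\|Dh\|_F^2\le Cp$. Since $p^2P(\mathcal G_0^c)\to0$, the Cauchy–Schwarz inequality completes the proof. ∎

Take $v=x_k$ in Lemma 5. Then $\operatorname{div}_{\Sigma h}v=n(\Sigma h)_k$. Both $x_k^T\varepsilon$ and $R(x_k)1_{\mathcal G_0}$ have second moments at most $Cn$. Moreover, (S.1) gives $|x_k^Tr|\le Cn\lambda_n$ on $\mathcal G_0$. Hence $|(\Sigma h)_k|\le C\lambda_n$ with probability at least $3/4$, uniformly in $k$.

This bounds the median of $(\Sigma h)_k$, which is a $C/\sqrt n$-Lipschitz function of $G$. Concentration and a union bound yield
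$$P(\|\Sigma h\|_\infty>C\lambda_n)\le2/p .\tag{S.9}$$

The bound on $\widehat s$ follows from Lemma 3 if $s\le c_1n/\log p$, and from Lemma 2 otherwise. The upper bound on $\widehat\sigma$ follows from Lemma 2 and the law of large numbers. For the lower bound, take the constant map $v=\varepsilon$ in Lemma 5. It gives
$$(1+\kappa)\|\varepsilon\|\|r\|\ge(1+\kappa)\varepsilon^Tr=\|\varepsilon\|^2+O_P(\sqrt n),$$
so $\widehat\sigma\ge1-o_P(1)$. ∎

### S4. Proof of Theorem 1

Put $\theta=\Omega\mathrm e_j$, $\nu^2=1/\Omega_{jj}\in[M_*,1]$, and $\gamma=-\nu^2\theta_{-j}$. Then $x_j=X_{-j}\gamma+\xi$, where $\xi=\nu^2X\theta\sim N(0,\nu^2I)$ is independent of $X_{-j}$. Separating the entries of $\theta$ at level $\lambda_m$ shows that
$$\|\theta\|_1\le\sqrt d\|\theta\|+d\lambda_m\le C\sqrt d .\tag{S.10}$$

Define
$$\widehat c_l=(z^{(l)})^Tx_j^{(l)}/m,\qquad w^{(l)}=z^{(l)}/\widehat c_l,\qquad\Delta^{(l)}=w^{(l)}-X^{(l)}\theta .$$
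Stack these vectors into $w,\Delta\in\mathbb R^n$. Then
$$\widehat\beta_j^{(\rm adj)}-\beta_j=h_j+\frac{(X\theta+\Delta)^Tr}{n-\widehat s},\qquad\widehat\beta_j^{(\rm mean)}-\beta_j=\Big(1-\frac{\widehat s}n\Big)(\widehat\beta_j^{(\rm adj)}-\beta_j)+\frac{\widehat s}nh_j .\tag{S.11}$$

**Lemma 6.** *For each $l$, there is an event $\mathcal G_l$ determined by $X^{(l)}$, of probability $1-o(p^{1-\delta})$, on which $\widehat c_l$ and $\|z^{(l)}\|^2/m$ both equal $\nu^2+O(\sqrt d\lambda_m)$. The restriction of $\Delta^{(l)}$ to $\mathcal G_l$ has a $C$-Lipschitz extension with squared norm at most $Cd\log p$. Almost everywhere on $\mathcal G_l$,*
$$\|D\Delta^{(l)}\|_F^2\le Cd\log p,\qquad|\operatorname{div}_b\Delta^{(l)}|\le Cd\sqrt{m\log p}\,\|b\|_\infty\quad\text{for all }b\in\mathbb R^p .\tag{S.12}$$

*Proof.* Drop the index $l$. By Bernstein's inequality, with probability $1-o(p^{1-\delta})$, both $\|\xi\|^2/m$ and $\xi^Tx_j/m$ equal $\nu^2+O(\lambda_m)$, and $\|x_j\|\le C\sqrt m$. Intersect this event with that of Lemma 3 for $(A,e,b^0,q)=(X_{-j},\xi,\gamma,d)$. Since $\|z-\xi\|\le C\sqrt{md}\lambda_m$, the claims about $\widehat c$ and $\|z\|$ follow. So does the norm bound for $\Delta=z/\widehat c-\xi/\nu^2$.

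Write $w=X\widehat\theta$, where $\widehat\theta_j=1/\widehat c$ and $\widehat\theta_{-j}=-\widehat\gamma/\widehat c$. Padding $\widehat\gamma-\gamma$ with a zero in position $j$, we have
$$\widehat\theta-\theta=(\nu^2/\widehat c-1)\theta-(\widehat\gamma-\gamma)/\widehat c .$$
Lemma 3 and (S.10) therefore give
$$\|\widehat\theta-\theta\|\le C\sqrt d\lambda_m,\qquad\|\widehat\theta-\theta\|_1\le Cd\lambda_m .$$
The support $J$ of $\widehat\theta$ has at most $Cd$ elements.

By Lemma 4, $z$ is $C$-Lipschitz in $X$ on this event, while $\widehat\gamma$, $\widehat c$, and $\widehat\theta$ are $C/\sqrt m$-Lipschitz. For two designs in the event,
$$\Delta-\Delta'=(X-X')(\widehat\theta-\theta)+X'(\widehat\theta-\widehat\theta').$$
Since $\|X'_{J\cup J'}\|\le C\sqrt m$, the map $\Delta$ is $C$-Lipschitz. Extend all these maps by (F2).

Suppose that a direction $U$ has zero columns on $J$. In (S.4), we then have $\dot A_S=0$, $\dot W_{SS}=0$, and $\dot e-\dot At=U_j-U_{-j}\widehat\gamma=0$. Hence the derivatives of $\widehat\gamma$, $z$, $\widehat c$, and $\widehat\theta$ vanish in this direction. Consequently, almost everywhere on the event and for every $U$,
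$$D\Delta[U]=U(\widehat\theta-\theta)+XD\widehat\theta[U],\qquad\|XD\widehat\theta[U]\|\le C\|U_J\|_F ,$$
and the second linear map has rank at most $|J|$. It follows that
$$\|D\Delta\|_F^2\le2m\|\widehat\theta-\theta\|^2+C|J|\le Cd\log p .$$
The absolute value of a trace is at most the rank times the operator norm. Therefore
$$|\operatorname{div}_b\Delta|\le m|b^T(\widehat\theta-\theta)|+C|J|\|b_J\|\le C(md\lambda_m+d^{3/2})\|b\|_\infty .$$
Since $d\le m$, this proves (S.12). ∎

Because $K=O(p^{\delta-1})$, the events $\mathcal G_0,\ldots,\mathcal G_K$ hold together with probability tending to one. We may therefore work with the extensions.

*Step 1: The effect of the local projections.* Outside $\mathcal G_l$, the Lipschitz property gives $\|D\Delta^{(l)}\|_F^2\le Cm$. Since $\Delta^{(l)}$ depends only on $X^{(l)}$,
$$\|\Delta\|^2\le CKd\log p=o(n),\qquad E\|D\Delta\|_F^2\le CK\{d\log p+mP(\mathcal G_1^c)\}=o(n).$$
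Lemma 5 thus gives $R(\Delta)=o_P(\sqrt n)$. Unconditionally, $E(\Delta^T\varepsilon)^2=E\|\Delta\|^2=o(n)$. By (S.9) and (S.12), with probability tending to one,
$$|\operatorname{div}_{\Sigma h}\Delta|\le CKd\sqrt{m\log p}\,\lambda_n\le C\sqrt n\,\frac{d\log p}{\sqrt m}.$$
Identity (S.8) now yields
$$n^{-1/2}\Delta^Tr=O_P(d\log p/\sqrt m)+o_P(1).\tag{S.13}$$

*Step 2: The ideal projection.* We use the normal approximation argument of Bellec and Zhang (2023). Condition on $\varepsilon$ as in Section S3. For fixed $X_{-j}$, regard $r$ as a function of $g=\xi/\nu\sim N(0,I_n)$. A direction $a$ in $g$ is the direction $\nu a\mathrm e_j^T$ in $X$. By (S.7), on $\mathcal G_0$,
$$D_gr=-\nu h_j(I-X_SHB^T)-\nu X_SH(\mathrm e_j)_Sr^T .$$
The matrix $X_SHB^T$ has bounded operator norm and trace $\widehat s$. The last term has rank at most one and bounded norm. Hence
$$\operatorname{tr}(D_gr)=-\nu(n-\widehat s)h_j+O(1),\qquad\|D_gr\|_F^2\le C(nh_j^2+1).$$

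By (S.9) and (S.10), with probability tending to one,
$$|h_j|=|\theta^T\Sigma h|\le C\|\theta\|_1\lambda_n\le C\sqrt d\lambda_n=o(1).\tag{S.14}$$
Also, $\|D_gr\|_F^2\le Cn$ almost everywhere. Thus $E\|D_gr\|_F^2=o(n)$.

Let $\bar r=E(r\mid X_{-j},\varepsilon)$. The Poincaré inequality gives $E\|r-\bar r\|^2=o(n)$. Applying (F3) to $r-\bar r$, we obtain
$$g^Tr+\nu(n-\widehat s)h_j=g^T\bar r+o_P(\sqrt n).$$
Given $(X_{-j},\varepsilon)$, the variable $g^T\bar r$ is $N(0,\|\bar r\|^2)$. Moreover, $\|r\|\ge c\sqrt n$ on $\mathcal G_0$, so $\|\bar r\|/\|r\|\to1$ in probability. Therefore
$$Z_n^0=\{g^Tr+\nu(n-\widehat s)h_j\}/\|r\|\ \longrightarrow\ N(0,1)\tag{S.15}$$
in distribution.

*Step 3: Part (B).* Lemma 6 gives $\tau_j^{(l)}=\{1+o(1)\}/(\nu\sqrt m)$ on $\mathcal G_l$, uniformly in $l$. Thus $\sqrt n\nu\bar\tau_j\to1$ in probability, for both choices of $\bar\tau_j$.

Condition 1 also holds without splitting, with $d\sqrt K$ in place of $d$. The full-sample noise factor therefore has the same limit, and the two intervals use the same $\widehat\sigma$. If $s=o(n/\log p)$, we can take $\|\beta^\bullet\|=o(1)$, and Proposition 1 gives $\widehat\sigma\to1$ in probability.

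*Step 4: Part (A).* We treat the indices $n$ with $d\le s$ and with $s<d$ separately. Since $X\theta=g/\nu$, (S.11) gives
$$\frac{\sqrt n\nu}{\widehat\sigma}(\widehat\beta_j^{(\rm adj)}-\beta_j)=\frac n{n-\widehat s}\Big(Z_n^0+\frac{\nu\Delta^Tr}{\|r\|}\Big).$$
Here $\widehat s/n\le C/\log p$ on $\mathcal G_0$. When $d\le s$, (3.1) follows from (S.13), (S.15), and Step 3, after absorbing the $o_P(1)$ terms into $Z_n$.

When $s<d$, the usual Hölder argument, as in Zheng et al. (2021), suffices. Lemma 3 gives $\|h\|_1\le Cs\lambda_n$ and $\|h\|\le C\sqrt s\lambda_n$, with probability tending to one. We have $w^Tx_j=n$, and (S.1) in each subsample gives $\max_{k\ne j}|w^Tx_k|\le Cn\lambda_m$. Hence
$$\sqrt n(\widehat\beta_j^{(\rm mean)}-\beta_j)=\frac{g^T\varepsilon}{\nu\sqrt n}+\frac{\Delta^T\varepsilon}{\sqrt n}+O_P\Big(\frac{s\log p}{\sqrt m}\Big).$$
Now $g^T\varepsilon/\sqrt n\to N(0,1)$, the second term is $o_P(1)$, and $\widehat\sigma\to1$ in probability. Also, $\widehat s|h_j|/\sqrt n=O_P(s\sqrt{s\log p}/n)=O_P(s\log p/\sqrt m)$. The second identity in (S.11) completes the proof of (3.1).

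*Step 5: Part (C).* By (S.11) and part (A), it suffices to show that $\widehat s|h_j|/\sqrt n=o_P(1)$. By (S.14) and Step 4, $|h_j|=O_P(\sqrt{s\wedge d}\,\lambda_n)$. Under (3.2), therefore,
$$\widehat s|h_j|/\sqrt n=O_P\{(s/n)\sqrt{(s\wedge d)\log p}\}=o_P(sm^{1/4}/n).$$
Alternatively, $\widehat s=O_P(n/\log p)$ and (S.14) give the bound $O_P(\|\theta\|_1/\sqrt{\log p})$. Either assumption in (C) is thus sufficient. ∎

### S5. Proof of Theorem 2

We first record an inequality for products of characteristic functions.

**Lemma 7.** *Let $l$ range over at most $K$ indices. Suppose that complex numbers $\phi_l,\phi_l'$ in the closed unit disk satisfy $|\phi_l'-\phi_l|\le a_l(1-|\phi_l|^2+4/K)^{1/2}$. Then $|\prod_l\phi_l'-\prod_l\phi_l|\le C(\sum_la_l^2)^{1/2}$.*

*Proof.* We may assume $\sum_la_l^2\le1$. Put $u_l=1-|\phi_l|^2+4/K\le5$ and $U=\sum_lu_l$. Both $|\phi_l|$ and $|\phi_l'|$ are at most
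$$1-u_l/2+2/K+a_l\sqrt{u_l}\le\exp(-u_l/4+2/K+a_l^2).$$
Telescoping bounds the difference of the products by
$$Ce^{-U/4}\sum_la_l\sqrt{u_l}\le C\sqrt Ue^{-U/4}\Big(\sum_la_l^2\Big)^{1/2},$$
and $\sqrt Ue^{-U/4}$ is bounded. ∎

*Step 1: The distributions.* For a small constant $c_0\in(0,\eta)$, let
$$a=c_0\sqrt{\log(p)/m},\qquad b=c_0\sqrt{\log(p)/n},\qquad\varsigma=(1+a^2+b^2)^{-1/2}.$$
Let $Q=(q_1,\ldots,q_{k-1})$ be a uniformly random list of distinct indices other than $j$.

For $0\le i\le k-1$, define $P_{Q,i}$ as follows. The vectors $y$ and $x_j$ are independent $N(0,I_n)$. Given these, the other columns are independent Gaussian vectors with covariance $I_n$. Column $q_u$ has mean $ax_j+by$ if $u\le i$, and mean $ax_j$ if $u>i$. All remaining columns have mean zero. The observed design is $\varsigma X$, and we absorb $\varsigma$ into the functions $f_l$.

Under $P_{Q,0}$, we have $\beta=0$ and $\sigma=1$. Under $P_{Q,k-1}$, completing the square in the joint density gives
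$$\sigma^2=\{1+(k-1)b^2\}^{-1},\qquad E(y\mid X)=\sigma^2b\sum_{q\in Q}(x_q-ax_j).$$
Thus $\beta$ has $k$ nonzero entries, and
$$\beta_j=-\vartheta,\qquad\vartheta=(k-1)ab\sigma^2/\varsigma\asymp\frac{\sqrt K\,k\log p}n .\tag{S.16}$$
In both cases, $\Sigma$ is diagonal outside one $k\times k$ block and has diagonal entries at most one. Since $ka^2\to0$, we have $\|\Sigma-I\|\to0$, $\|\beta\|\to0$, and $\sigma\to1$. Both parameters therefore belong to $\Theta_k$.

In both cases, given $y$, each $\varsigma x_q^Ty/\|y\|$ is normal with variance at most one and mean between $0$ and $b\|y\|$. As $c_0<\eta$, all these variables are smaller than $\sqrt n\lambda_n$ in absolute value with probability tending to one. On that event, $\widehat\beta^{(\rm init)}=0$ and $\widehat\sigma=\|y\|/\sqrt n$.

Substitute these values into (3.3) to obtain functions $f_l^0(X^{(l)},X^{(1)},y)$. Write $\bar E_i$ for expectation under $P_{Q,i}$, averaged over $Q$. We shall prove that, for arbitrary such functions and every real $\omega$,
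$$\Big|\bar E_{k-1}\exp\Big(\mathrm i\omega\sum_lf_l^0\Big)-\bar E_0\exp\Big(\mathrm i\omega\sum_lf_l^0\Big)\Big|\le Cp^{-3\zeta/8}+CKe^{-cm}.\tag{S.17}$$

*Step 2: Changing one column.* The law of $(y,x_j)$ is the same in all the models. Condition on this pair, and assume that $\|y^{(l)}\|^2,\|x_j^{(l)}\|^2\le2m$ for every $l$. The exceptional probability is at most $2Ke^{-cm}$.

Fix $i\ge1$ and all entries of $Q$ except $q=q_i$. Then $q$ is uniform on a set of at least $p/2$ indices. Write $\operatorname{av}_q$ for the average over this set. Let $P^-$ be the law in which all these candidate columns have mean zero and the other columns are unchanged.

In subsample $l$, the densities of $P_{Q,i-1}$ and $P_{Q,i}$ relative to $P^-$ are
$$L_l=L(ax_j^{(l)}),\qquad L_l'=L(ax_j^{(l)}+by^{(l)}),\qquad L(\mu)=\exp(\mu^Tx_q^{(l)}-\|\mu\|^2/2).$$
Both arguments have norm at most $3c_0\sqrt{\log p}$, and their difference has norm at most $c_0\sqrt{2\log(p)/K}$. Under $P^-$, $\log L(\mu)\sim N(-\|\mu\|^2/2,\|\mu\|^2)$, and
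$$E^-L(\mu)^2=e^{\|\mu\|^2},\qquad E^-\{DL(\mu)[v]\}^2=e^{\|\mu\|^2}\{\|v\|^2+(v^T\mu)^2\}.$$

Put $\Lambda=p^{\zeta/4}$. For sufficiently small $c_0$, depending on $\zeta$ and $\delta$, it follows that
$$E^-L_l^2,\ E^-(L_l')^2\le\Lambda^2,\qquad E^-(L_l'-L_l)^2\le\frac{\Lambda^2}K,\qquad P^-(L_l<\Lambda^{-1})\le p^{-\delta}\le\frac1K .\tag{S.18}$$
The middle bound is obtained by integrating the derivative along the segment between the two arguments.

*Step 3: The characteristic functions.* Condition also on $X^{(1)}$, and put $F_l=\exp(\mathrm i\omega f_l^0)$. For $l\ge2$, let $\phi_l^-$, $\phi_l$, and $\phi_l'$ be the means of $F_l$ under $P^-$, $P_{Q,i-1}$, and $P_{Q,i}$. Let $v_l=1-|\phi_l^-|^2$, which is the variance of $F_l$ under $P^-$.

By independence of the columns, the variables $E^-(F_l\mid x_q^{(l)})-\phi_l^-$ are projections of $F_l-\phi_l^-$ onto mutually orthogonal subspaces. By Bessel's inequality, their variances can be written as $\alpha_{lq}^2v_l$, with $\sum_q\alpha_{lq}^2\le1$. The Cauchy–Schwarz inequality and (S.18) give
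$$|\phi_l-\phi_l^-|\le\Lambda\alpha_{lq}\sqrt{v_l},\qquad|\phi_l'-\phi_l|\le\Lambda K^{-1/2}\alpha_{lq}\sqrt{v_l}.$$
Splitting according to whether $L_l\ge\Lambda^{-1}$, we also get
$$v_l\le E^-|F_l-\phi_l|^2\le\Lambda(1-|\phi_l|^2)+4/K .$$

Let $\Pi^-=F_1\prod_{l\ge2}\phi_l^-$, and define $\Pi$ and $\Pi'$ in the same way from $\phi_l$ and $\phi_l'$. Lemma 7 yields
$$\operatorname{av}_q|\Pi-\Pi^-|^2\le C\Lambda^2K/p,\qquad\operatorname{av}_q|\Pi'-\Pi|^2\le C\Lambda^3/p .\tag{S.19}$$

Now integrate over $X^{(1)}$. The difference between the characteristic functions under $P_{Q,i}$ and $P_{Q,i-1}$ is
$$E^-(L_1'\Pi'-L_1\Pi)=E^-\{L_1'(\Pi'-\Pi)\}+E^-\{(L_1'-L_1)(\Pi-\Pi^-)\}+E^-\{(L_1'-L_1)\Pi^-\}.$$
By (S.18) and (S.19), the averages over $q$ of the first two terms have modulus at most $C\Lambda^{5/2}/\sqrt p$ and $C\Lambda^2/\sqrt p$.

In the third term, $\Pi^-$ is bounded by one and does not depend on $q$. The variables $L_1'-L_1$ are centered and independent across $q$. The average of this term therefore has modulus at most $C\Lambda/\sqrt p$.

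Summing over $i$ gives $Ck\Lambda^{5/2}/\sqrt p\le Cp^{-3\zeta/8}$, which proves (S.17).

*Step 4: Sums.* Let $T$ be a sum, and take $\omega=\pi/\vartheta$. By Step 1 and (S.17),
$$\bar E_0\cos(\omega T)-\bar E_{k-1}\cos(\omega T)\to0 .\tag{S.20}$$
Choose $u\in(0,1/2)$ so that $c_\alpha=(1-\alpha)\cos(\pi u)-\alpha>0$. If $\sup_{\Theta_k}P(|T-\beta_j|>u\vartheta)\le\alpha$, then the first expectation in (S.20) is at least $c_\alpha$ and the second is at most $-c_\alpha$. This is impossible for large $n$. Part (A) follows from (S.16).

For (B), suppose that $\sqrt n\vartheta$ is bounded away from zero along a subsequence. Then $\omega^2/n$ is bounded along it. Convergence along every parameter sequence is equivalent to uniform convergence over $\Theta_k$. The two expectations in (S.20) are therefore $e^{-\omega^2/(2n)}+o(1)$ and $-e^{-\omega^2/(2n)}+o(1)$, a contradiction. Hence $\sqrt n\vartheta\to0$, which is the assertion of (B).

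*Step 5: Medians.* The median of the $f_l^0$ is at most $-\vartheta/2$ exactly when $N=\sum_l1\{f_l^0\le-\vartheta/2\}$ is at least $\lceil K/2\rceil$. Expand the indicator of this condition in the discrete Fourier basis on $\{0,\ldots,K\}$. By the geometric sum formula, the moduli of its coefficients sum to at most $C\log(K+1)$.

Apply (S.17) to $N$ at each frequency. Since $\log(K+1)=O(\log p)$, the probabilities of $\{T\le-\vartheta/2\}$ under the two mixtures differ by $o(1)$.

If $\sup_{\Theta_k}P(|T-\beta_j|>u\vartheta)\le\alpha$, these probabilities would differ by at least $1-2\alpha$. This proves (A). Under the assumption of (B), they differ by $2\Phi(\sqrt n\vartheta/2)-1+o(1)$, so again $\sqrt n\vartheta\to0$. ∎
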